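\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\gap}{gap}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{A Short Proof of the PAC-Bayesian Bounds\\ for Adversarial Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the PAC-Bayesian bounds of Mbacke, Clerc and Germain for Wasserstein generative models, in both the aggregate and the disintegrated form, with the original constant. The proof needs neither a martingale decomposition nor Hoeffding's lemma. It bounds the product $\E[u]\,\E[1/u]$, where $u$ is the exponentiated empirical risk, by applying the arithmetic--geometric mean inequality once per data point. Two of the original hypotheses become unnecessary, the manifold and total variation bounds follow from the same argument, and a small variation halves the constant.
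\end{abstract}

\section{Introduction}

A Wasserstein GAN \citep{wgan} is trained to make a finite sample of generated points hard to distinguish from a finite sample of real ones. \citet{mcg} showed that PAC-Bayesian theory turns this training loss into a guarantee about the unknown data distribution. Their main result, Theorem~3.1 of their paper, is the subject of this note.

\paragraph{Motivation.}
The empirical risk of a generator is a supremum over critics, so it is not a sum of independent terms. The usual remedy is to subtract its mean, split the result into martingale differences, and estimate each difference with Hoeffding's lemma. We show that all of this can be skipped. The fake sample is already averaged out in the definition of the risk, so only $n$ of the $2n$ points need to be treated as random. This frees a factor of two in the exponent, which is enough to replace the centered exponential moment by an uncentered product that is much easier to bound.

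\subsection{Notations and Preliminaries}

Let $(\X,d)$ be a metric space and $\Lip_1$ the set of real $1$-Lipschitz functions on it. A nonempty family $\F$ of critics defines the integral probability metric
\[
d_\F(P,Q)=\sup_{f\in\F}\left|\int f\,dP-\int f\,dQ\right|.
\]
The training set $S=(x_1,\dots,x_n)$ consists of independent draws from $P^*$ and has empirical measure $P^*_n$. Each generator $g\in\mathcal G$ has a distribution $P^g$ on $\X$. We write $P^g_m$ for the empirical measure of a fake sample $S_g$ of $m$ independent draws from $P^g$. The \emph{empirical risk} and the \emph{generalization gap} of $g$ are
\[
R(S,g)=\E_{S_g}\big[d_\F(P^*_n,P^g_m)\big],
\qquad
\gap(S,g)=\E_{S'}\big[R(S',g)\big]-R(S,g),
\]
where $S'$ has the same law as $S$. \citet{mcg} take $m=n$ and denote the risk by $\mathcal W_\F(P_n^*,P^g)$.

As is implicit in their statement, the functions being integrated are assumed measurable. In particular, $R$ is jointly measurable in $(S,g)$, and so is the density $\frac{d\rho_S}{d\pi}(g)$ of a data-dependent posterior $\rho_S$ with respect to a prior $\pi$.

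\subsection{Related Works}

\citet{mcg} prove a bounded differences property in all $2n$ real and fake points and apply the exponential moment inequality of \citet{mcd}, as \citet{ohana} had done for sliced Wasserstein distances. They then obtain the aggregate bound by a change of measure. The disintegrated bound has a separate argument, which quotes a theorem of \citet{rivasplata}. We know of no later proof of their theorem. Section~\ref{sec:pb} describes the shortest one we can assemble from standard tools, and we take that as the point of comparison.

The ingredients of our proof are classical. The one-variable case of our only lemma, Lemma~\ref{lem:product}, is the inequality of \citet{kantorovich}. The idea of iterating it over coordinates is due to \citet[Proposition~2.1.1 and Lemma~2.1.2]{talagrand}, who used it to bound the Hamming distance to a set, also with the constant $1/4$. Similar products of integrals appear in the property $(\tau)$ of \citet{maurey}. Talagrand's induction keeps track of the sections and the projection of a set. Applied directly to the exponentiated risk, it needs only one marginal integral. We do not claim the lemma as a new inequality, and it also follows from McDiarmid's. The change of measure at the end of our proof is the standard one \citep{catoni,germain,rivasplata}.

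\subsection{Our Contributions}

We observe that an uncentered product inequality is all that the theorem requires, and that it yields exactly the stated constant. The resulting proof occupies Sections~\ref{app:prelim} and~\ref{app:main} and quotes only the inequalities of Jensen and Markov and Fubini's theorem. It does not use the symmetry of $\F$, the condition $\pi\ll\rho$, or the size of the fake sample. We also recover the other bounds of \citet{mcg}, and show how to reach McDiarmid's constant $1/8$ by the same means.

\section{PAC-Bayesian Theory}\label{sec:pb}

A PAC-Bayesian argument first bounds an exponential moment for each fixed hypothesis, then transfers the bound from the prior to the posterior. The transfer takes a few lines. The substance of the theorem is therefore the estimate
\begin{equation}\label{eq:moment}
\E_S\big[e^{\lambda\gap(S,g)}\big]\le \exp\Big(\frac{\lambda^2\Delta^2}{4n}\Big),
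\end{equation}
where $\Delta$ is the diameter of $\X$.

The shortest standard route is to note that $R(\cdot,g)$ has bounded differences and to invoke McDiarmid's exponential moment inequality, which gives \eqref{eq:moment} with $8$ in place of $4$. That citation contains the difficulty. Written out \citep[see, e.g.,][Section~2.2.3]{raginsky}, it consists of the following steps.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Decompose the gap into $n$ differences of conditional expectations.
\item Check that each difference is conditionally centered and has conditional range at most $\Delta/n$.
\item Prove the lemma of \citet{hoeffding}, usually by reducing to a two-point distribution or tilting the measure, and then bounding a second derivative.
\item Apply that lemma conditionally, one coordinate at a time.
\end{enumerate}
Our proof also proceeds one coordinate at a time. It has no decomposition and no centering, step~(b) shrinks to the remark that an inequality can be integrated, and step~(c) becomes a single line.

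\section{PAC-Bayesian Bounds for Generative Models}

\subsection{Bounds for Wasserstein generative models}

\begin{theorem}[\citealp{mcg}, Theorem~3.1]\label{thm:main}
Suppose that $\X$ has finite diameter $\Delta$ and that $\F\subseteq\Lip_1$. Fix a prior $\pi$ on $\mathcal G$ that does not depend on $S$, and numbers $\lambda>0$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-\delta$ over $S$, all probability measures $\rho\ll\pi$ simultaneously satisfy
\[
\E_{g\sim\rho}\big[\gap(S,g)\big]\le\frac1\lambda\Big[\KL(\rho\,\|\,\pi)+\log\frac1\delta\Big]+\frac{\lambda\Delta^2}{4n}.
\]
\item Let $\rho_S\ll\pi$ be a posterior, possibly depending on $S$. With probability at least $1-\delta$ over $S$ and $g\sim\rho_S$,
\[
\gap(S,g)\le\frac1\lambda\Big[\log\frac{d\rho_S}{d\pi}(g)+\log\frac1\delta\Big]+\frac{\lambda\Delta^2}{4n}.
\]
\end{enumerate}
\end{theorem}

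The original statement is the case where $m=n$, the family $\F$ is symmetric, and the prior and posterior are mutually absolutely continuous.

\medskip\noindent\emph{Proof Idea.}
Put $u=e^{\lambda R(S,g)}$ and $a=\lambda\Delta/n$. By Jensen's inequality, the left side of \eqref{eq:moment} is at most $\E[u]\,\E[1/u]$. This product does not change when $u$ is rescaled. If $u$ depends on one data point, we can rescale it into $[e^{-a/2},e^{a/2}]$, and then the average of $u$ and $1/u$ is at most $\cosh(a/2)$. This bounds the product by $e^{a^2/4}$. Integrating out the $n$ points in turn costs this factor $n$ times, which gives \eqref{eq:moment}. Parts (i) and (ii) then follow from one change of measure. The complete proof is in Sections~\ref{app:prelim} and~\ref{app:main}.
\hfill$\square$

\medskip
The bound on the distance between the full distributions \citep[Corollary~3.2]{mcg} follows as usual.

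\begin{corollary}\label{cor:full}
Both parts of Theorem~\ref{thm:main} remain true when $\gap(S,g)$ is replaced by $d_\F(P^*,P^g)-R(S,g)$.
\end{corollary}

\paragraph{The manifold assumption.}
Only the diameter of a set carrying $P^*$ enters the proof. This gives Theorem~3.4 of \citet{mcg}.

\begin{corollary}\label{cor:manifold}
Let $\F\subseteq\Lip_1$, with $\X$ possibly unbounded. Suppose that $P^*$ and all the $P^g$ are images of a distribution on $\Z=[0,1]^{d_\Z}$ under $K$-Lipschitz maps. Then both bounds of Theorem~\ref{thm:main} hold with $\Delta=K\sqrt{d_\Z}$.
\end{corollary}

\subsection{Bounds for Total-Variation generative models}

The next statement is Theorem~3.5 of \citet{mcg}, with their term $4\lambda/n$ reduced to $\lambda/n$.

\begin{corollary}\label{cor:tv}
If $\F$ consists of measurable functions with values in $[-1,1]$, then both bounds of Theorem~\ref{thm:main} hold with $\Delta=2$, whatever the diameter of $\X$.
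\end{corollary}

\subsection{A smaller constant}

The standard route of Section~\ref{sec:pb} gives a better constant than the one in Theorem~\ref{thm:main}. Our method matches it if we use $u^2$ in place of $1/u$ and take a limit.

\begin{proposition}\label{prop:eight}
In all the bounds above, $\lambda\Delta^2/(4n)$ can be replaced by $\lambda\Delta^2/(8n)$.
\end{proposition}

The proof is in Section~\ref{app:eight}. Theorem~\ref{thm:main} does not depend on it.

\section{Conclusion}

The PAC-Bayesian bounds for adversarial generative models follow from the fact that one data point can change the exponentiated risk only by a bounded factor. This property survives integration, and the arithmetic--geometric mean inequality turns it into the required moment bound. Nothing else about the critics is used, so the proof applies unchanged to any empirical risk with bounded differences.

\begin{thebibliography}{99}\small

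\bibitem[Aida and Stroock(1994)]{aida}
S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Mathematical Research Letters}, 1:75--86, 1994.

\bibitem[Arjovsky et~al.(2017)]{wgan}
M.~Arjovsky, S.~Chintala, and L.~Bottou. Wasserstein generative adversarial networks. In \emph{ICML}, 2017.

\bibitem[Catoni(2007)]{catoni}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes 56, 2007.

\bibitem[Germain et~al.(2009)]{germain}
P.~Germain, A.~Lacasse, F.~Laviolette, and M.~Marchand. PAC-Bayesian learning of linear classifiers. In \emph{ICML}, 2009.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kantorovich(1948)]{kantorovich}
L.~V. Kantorovich. Functional analysis and applied mathematics. \emph{Uspekhi Matematicheskikh Nauk}, 3(6):89--185, 1948.

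\bibitem[Maurey(1991)]{maurey}
B.~Maurey. Some deviation inequalities. \emph{Geometric and Functional Analysis}, 1:188--197, 1991.

\bibitem[Mbacke et~al.(2023)]{mcg}
S.~D. Mbacke, F.~Clerc, and P.~Germain. PAC-Bayesian generalization bounds for adversarial generative models. In \emph{ICML}, 2023. arXiv:2302.08942.

\bibitem[McDiarmid(1989)]{mcd}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Ohana et~al.(2023)]{ohana}
R.~Ohana, K.~Nadjahi, A.~Rakotomamonjy, and L.~Ralaivola. Shedding a PAC-Bayesian light on adaptive sliced-Wasserstein distances. In \emph{ICML}, 2023. arXiv:2206.03230.

\bibitem[Raginsky and Sason(2014)]{raginsky}
M.~Raginsky and I.~Sason. \emph{Concentration of Measure Inequalities in Information Theory, Communications and Coding}. Second edition, 2014. arXiv:1212.4663.

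\bibitem[Rivasplata et~al.(2020)]{rivasplata}
O.~Rivasplata, I.~Kuzborskij, C.~Szepesv\'ari, and J.~Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. In \emph{NeurIPS}, 2020. arXiv:2006.13057.

\bibitem[Talagrand(1995)]{talagrand}
M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES}, 81:73--205, 1995.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Preliminaries}\label{app:prelim}

\begin{definition}
A measurable function $u:\X^n\to(0,\infty)$ is \emph{$a$-stable}, for $a\ge0$, if $u(S)\le e^a u(S')$ whenever $S$ and $S'$ differ in one coordinate.
\end{definition}

Such a function is bounded away from $0$ and $\infty$, so the expectations below are finite. They are taken over independent coordinates with law $P^*$.

\begin{lemma}\label{lem:product}
If $u$ is $a$-stable on $\X^n$, then $\E[u]\,\E[1/u]\le e^{na^2/4}$.
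\end{lemma}

\begin{proof}
Let $n=1$. Rescaling $u$ changes neither the hypothesis nor the conclusion, so assume $\inf u=e^{-a/2}$. Then $|\log u|\le a/2$, and
\[
\sqrt{\E[u]\,\E[1/u]}\;\le\;\E\Big[\frac{u+1/u}{2}\Big]\;\le\;\cosh(a/2)\;\le\;e^{a^2/8}.
\]
The last step is $\cosh t\le e^{t^2/2}$, which holds term by term because $(2k)!\ge 2^k k!$.

For $n>1$, let $v=\E_{x_n}[u]$. Integrating the inequality that defines stability shows that $v$ is $a$-stable on $\X^{n-1}$. The case $n=1$, applied to the last variable, gives $\E_{x_n}[1/u]\le e^{a^2/4}/v$. By induction,
\[
\E[u]\,\E[1/u]\;\le\;e^{a^2/4}\,\E[v]\,\E[1/v]\;\le\;e^{na^2/4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $g$. Replacing one point of $S$ moves every $\int f\,dP_n^*$, $f\in\F$, by at most $\Delta/n$. The same is then true of the supremum $d_\F(P_n^*,P_m^g)$ and of its average $R(S,g)$. Hence $|\gap|\le\Delta$, and $u=e^{\lambda R(\cdot,g)}$ is $(\lambda\Delta/n)$-stable. By Jensen's inequality and Lemma~\ref{lem:product},
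\[
\E_S\big[e^{\lambda\gap(S,g)}\big]=e^{\E[\log u]}\,\E[1/u]\le\E[u]\,\E[1/u]\le e^{\lambda^2\Delta^2/(4n)}.
\]
Set
\[
V(S,g)=\exp\Big(\lambda\gap(S,g)-\frac{\lambda^2\Delta^2}{4n}\Big),
\qquad
Y(S)=\E_{g\sim\pi}[V(S,g)],
\]
so that $\E_S[Y]\le1$ by Fubini's theorem. For any $\rho\ll\pi$, the density $r=d\rho/d\pi$ is positive $\rho$-almost surely, and
\begin{equation}\label{eq:change}
\E_{g\sim\rho}[V/r]=\int_{\{r>0\}}V\,d\pi\le Y(S).
\end{equation}

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item By Markov's inequality, $Y(S)\le1/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality and \eqref{eq:change} give, for every $\rho\ll\pi$,
\[
\E_{g\sim\rho}[\log V]-\KL(\rho\,\|\,\pi)=\E_{g\sim\rho}[\log(V/r)]\le\log Y(S)\le\log\frac1\delta.
\]
Dividing by $\lambda$ and rearranging gives (i).

\item Take $\rho=\rho_S$ in \eqref{eq:change} and average over $S$. Under the joint law of $(S,g)$, the variable $V/r$ has mean at most $1$. By Markov's inequality, $V/r\le1/\delta$ with probability at least $1-\delta$. Taking logarithms and dividing by $\lambda$ gives (ii).\hfill$\square$
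\end{enumerate}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
For each $f\in\F$, the number $\int f\,dP^*-\int f\,dP^g$ is the mean of $\int f\,dP_n^*-\int f\,dP_m^g$, so its absolute value is at most $\E_S[R(S,g)]$. Taking the supremum over $f$ gives $d_\F(P^*,P^g)-R(S,g)\le\gap(S,g)$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:manifold} and~\ref{cor:tv}]
Section~\ref{app:main} uses only that $R$ is finite and that $|f(x)-f(x')|\le\Delta$ for all $f\in\F$ and all $x,x'$ in a set carrying $P^*$. For $[-1,1]$-valued critics, both facts hold with $\Delta=2$. In the manifold case, $P^*$ is carried by a $K$-Lipschitz image of $\Z$, which is compact and has diameter at most $K\sqrt{d_\Z}$. The risk is finite because each $P^g$ is also carried by a bounded set.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:eight}}\label{app:eight}

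We first show that every $a$-stable function $u$ on $\X^n$ satisfies
\begin{equation}\label{eq:second}
\E[u^2]\le e^{na^2/4}\,\E[u]^2.
\end{equation}
For $n=1$, rescale as in Lemma~\ref{lem:product}, so that $u+1/u\le2e^{a^2/8}$. Multiplying by $u$ and integrating gives
\[
2\sqrt{\E[u^2]}\le\E[u^2]+1\le2e^{a^2/8}\,\E[u].
\]
For $n>1$, the $a$-stable function $v=\E_{x_n}[u]$ satisfies $\E_{x_n}[u^2]\le e^{a^2/4}v^2$, and \eqref{eq:second} follows by induction.

We now halve the exponent repeatedly, a device familiar from the derivation of concentration from Poincar\'e inequalities \citep{aida}. For $t>0$, write $\|u\|_t=\E[u^t]^{1/t}$. Since $u^t$ is $(ta)$-stable, \eqref{eq:second} gives
\[
\|u\|_{2t}\le e^{tna^2/8}\,\|u\|_t.
\]
Chaining this over $t=1/2,1/4,\dots,2^{-k}$, whose sum is less than $1$, yields $\E[u]\le e^{na^2/8}\|u\|_{2^{-k}}$. Because $\log u$ is bounded, $\E[u^t]=1+t\E[\log u]+O(t^2)$ as $t\to0$. Letting $k\to\infty$ therefore gives McDiarmid's exponential moment inequality
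\[
\E[u]\le e^{na^2/8}\,e^{\E[\log u]}.
\]
Apply it to $u=e^{\lambda\gap(\cdot,g)}$, for which $a=\lambda\Delta/n$ and $\E[\log u]=0$. We obtain \eqref{eq:moment} with $8$ in place of $4$, and the rest of Section~\ref{app:main} goes through with the same replacement in the definition of $V$.\hfill$\square$

\end{document}
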